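# Exact Limits of Locally Designed Consensus-Based Observers for Discrete-Time LTI Systems via Graph Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed observers for a discrete-time linear time-invariant (LTI) plant in which each node sees its neighbors' estimates only through a consensus signal with prescribed weights, once per sampling period. An anonymous, deterministic design procedure cannot distinguish a network from its coverings, so we ask for the best convergence rate that can be guaranteed on all of them. For any plant, any sensors, and any digraph in which every node has an in-neighbor, we prove that the optimum over LTI observers of any order is $\max_\lambda|\lambda|\varrho_\lambda$. Here $\varrho_\lambda$ is determined by a linear matrix inequality (LMI) on the eigenspace of the plant eigenvalue $\lambda$. Observers of the same order as the plant approach this rate. On the larger class of fractional coverings, even nonlinear, time-varying or centrally designed observers of this kind cannot beat it with a constant independent of network size. When the sensors share a suitable Jordan basis, the test reduces to the inequality of Fattore, Valcher, Gao and Yang with degree-normalized weights and unit gains. A second LMI gives the exact size-independent rate of LTI observers on bidirectional coverings.

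## I. Introduction

In distributed state estimation, several sensors observe one plant, and each must reconstruct the whole state with the help of its neighbors. The most common architecture adds a consensus term to a Luenberger observer. In continuous time, joint detectability and strong connectivity make this architecture work for every plant [3], and the nodes can tune it without global information [4]. Both results rely on high coupling gains. In discrete time such gains are destabilizing, and one must ask how unstable a plant the network can track.

Khan and Jadbabaie [5] studied this question through a norm contraction condition, under the name of network tracking capacity. Later designs avoid the limitation by spending other resources. Park and Martins [6] add dynamics synthesized from a model of the whole network. Wang and Morse [7] and Mitra and Sundaram [8] treat the estimates of different neighbors differently. Wang, Liu, Anderson and Morse [9] use several consensus rounds per sample. These trade-offs are reviewed in [10], which proposes a nonconvex sufficient design condition.

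Fattore, Valcher, Gao and Yang [1], [2], refining an earlier scheme of Gao and Yang, keep the given weights and a single round. They assign a scalar gain $k$ to each unstable Jordan miniblock, and show that their observer converges exactly when $|1-k\mu|<1/|\lambda|$ for all eigenvalues $\mu$ of a grounded Laplacian. Their Assumption 2 requires a Jordan basis adapted to all sensors at once, which may already fail for three sensors of a second-order plant. Moreover, their necessity result concerns only their own observer. It is thus unclear whether the inequality reflects a limit of consensus itself, and what replaces it when no common basis exists.

This paper answers both questions for designs made without global information. We express that requirement by asking the same local observers to work on all coverings of the network. Theorem 4 gives the optimal rate, an observer of order $n$ that approaches it, and two converse results. Corollary 6 identifies the Jordan-form inequality as a special case. Theorem 7 treats bidirectional networks. The converses apply only to observers that receive the neighbors' estimates through the prescribed consensus signal, so they do not apply to [7]–[10].

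Several ideas come from elsewhere. Coverings were used to study anonymous networks by Angluin [11], and to explain the limits of message passing in quadratic minimization in [12]. Quadratic forms attached to edges appear in [13]. Our separation argument follows the losslessness proofs of robust control [14]. Projection onto locally unobservable subspaces is used in [1], [9]. To our knowledge, the exact rate, the convex choice of the projections, and their optimality among observers of arbitrary order are new.

Section II states the problem and introduces the index $\varrho_\lambda$. Section III contains the main results, Section IV an example, and Section V the conclusions. Two technical lemmas are proved in the Appendix.

**Notation.** We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The value of a Hermitian form $X$ at $v$ is $X[v]$. Real subspaces and maps are complexified when needed.

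A weighted digraph $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ has nodes $\mathcal V=\{1,\dots,N\}$ and no self-loops, and $[\mathcal A]_{i,j}>0$ exactly when $(j,i)\in\mathcal E$. The in-neighbors of $i$ form the set $\mathcal N_i$. The in-degree matrix is $\mathcal D$ and the Laplacian is $\mathcal L=\mathcal D-\mathcal A$. For $S\subseteq\mathcal V$, $W_S$ is the principal submatrix of $W$ indexed by $S$, with $\rho(W_\emptyset)\doteq0$.

## II. Problem set-up

Consider the plant and sensors

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in\mathcal V, \tag{1}$$

where $x(t)\in\mathbb R^n$ and every node knows $u(t)$. Let $\mathcal U_i$ be the unobservable subspace of $(A,C_i)$. Our only standing hypothesis is the following.

**Assumption 1.** Every node has at least one in-neighbor.

Hence $W=[w_{ij}]\doteq\mathcal D^{-1}\mathcal A$ is a stochastic matrix. We specify the problem in three steps.

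**Step 1: the observers.** Node $i$ holds an estimate $\hat x_i$, with error $e_i\doteq x-\hat x_i$. Its innovation and consensus signal are

$$\nu_i\doteq y_i-C_i\hat x_i=C_ie_i,\qquad \delta_i\doteq\sum_jw_{ij}(\hat x_j-\hat x_i)=e_i-\sum_jw_{ij}e_j. \tag{2}$$

A *consensus-based observer* has the form

$$\begin{aligned}\hat x_i(t+1)&=A\hat x_i(t)+Bu(t)+f_i(t,s_i(t)),\\ \xi_i(t+1)&=g_i(t,s_i(t)),\\ s_i&\doteq\big(\nu_i,\delta_i,\xi_i,\{\nu_j,\xi_j\}_{j\in\mathcal N_i}\big).\end{aligned} \tag{3}$$

The auxiliary states $\xi_i$ have any finite dimension. The maps $f_i,g_i$ are arbitrary, except that they vanish when $s_i=0$. The observer is *LTI* if they are linear and independent of $t$.

**Remark 1.** The class (3) allows adaptive gains and the relaying of innovations and consensus signals. It contains the observer of [6], for the weights used there. It also contains that of [1]: take $\xi_i$ to be the difference between the two estimates that node $i$ keeps of the observable part of each partly observed miniblock. It does not allow a node to reweight the individual $\hat x_j$.

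**Step 2: the networks.** Choose an integer $m\ge1$ and an $m\times m$ doubly stochastic matrix $D_{ij}$ for every edge $(j,i)$. The corresponding *lift*, or fractional covering, has nodes $(i,a)$ with $1\le a\le m$. Node $(i,a)$ has sensor $C_i$ and gives weight $w_{ij}[D_{ij}]_{a,b}$ to node $(j,b)$.

If all $D_{ij}$ are permutation matrices, the lift is a *covering*. The case $m=1$ is $\mathcal G$ itself. An observer on $\mathcal G$ is *copied* to a covering by running the equations of node $i$ at each node $(i,a)$.

Suppose the nodes design their observers by a deterministic protocol, starting from their own data, without identifiers or knowledge of the network size. By induction on the rounds, $(i,a)$ receives the same messages in a covering as $i$ does in $\mathcal G$ [11]. The protocol therefore produces the copied observer, and any guarantee it provides must hold on every covering. We seek the best such guarantee. Nodes that can recognize two opposite edges as one link are considered in Theorem 7.

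**Step 3: the index.** Fix $\lambda\in\sigma(A)$ and, omitting $\lambda$ from the notation, set

$$E\doteq\ker(A-\lambda I)\subseteq\mathbb C^n,\qquad E_i\doteq E\cap\ker C_i=E\cap\mathcal U_i,$$

$$Z_i\doteq\Big\{(v_i,\{v_j\}_{j\in\mathcal N_i}):\ v_i\in E_i,\ v_j\in E,\ v_i=\sum_jw_{ij}v_j\Big\}. \tag{4}$$

Thus $Z_i$ consists of the local error patterns in $E$ for which $\nu_i=0$ and $\delta_i=0$. Let $\varrho_\lambda$ be the infimum of the $\gamma>0$ for which there are positive definite forms $X_{ij}$ on $E$, one per edge $(j,i)$, such that

$$\sum_{l:\,i\in\mathcal N_l}X_{li}[v_i]\ \le\ \gamma^2\sum_{j\in\mathcal N_i}X_{ij}[v_j]\qquad\text{on }Z_i,\ \text{ for all } i\in\mathcal V. \tag{5}$$

For fixed $\gamma$ this is an LMI, and the size of each unknown is the geometric multiplicity of $\lambda$. It is feasible for large $\gamma$. We define

$$r^\star\doteq\max_{\lambda\in\sigma(A)}|\lambda|\,\varrho_\lambda .$$

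The index has a dual description. A *hidden mode of gain* $\gamma>0$ consists of a lift and vectors $v_{i,a}\in E_i$, not all zero, such that

$$\sum_{j,b}w_{ij}[D_{ij}]_{a,b}\,v_{j,b}=\gamma\,v_{i,a}\qquad\text{for all }(i,a). \tag{6}$$

**Proposition 2.** A hidden mode of gain $\gamma>0$ exists if $\gamma<\varrho_\lambda$, and only if $\gamma\le\varrho_\lambda$. Moreover, $\varrho_\lambda\le1$.

*Proof.* Suppose that (6) holds and that (5) holds with parameter $\beta$. Apply (5) to $v_i=\gamma v_{i,a}$ and $v_j=\sum_b[D_{ij}]_{a,b}v_{j,b}$, and sum over $(i,a)$. Convexity of the forms and double stochasticity give

$$\gamma^2\Psi\le\beta^2\Psi,\qquad \Psi\doteq\sum_{(j,i)\in\mathcal E}\sum_bX_{ij}[v_{j,b}].$$

If $\Psi$ were zero, the left side of (6) would vanish everywhere, and so would the mode. Hence $\gamma\le\beta$, and therefore $\gamma\le\varrho_\lambda$.

Conversely, let $\gamma<\beta<\varrho_\lambda$. Let $Q_i(X)$ be the form on $Z_i$ given by the right side of (5) minus the left side, with parameter $\beta$. The range of the linear map $X\mapsto(\{X_{ij}\},\{Q_i(X)\})$ contains no tuple of positive definite forms. So some nonzero linear functional vanishes on this range and is nonnegative on all such tuples.

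A functional of this kind is a finite sum of evaluations. Arrange the components of its evaluation vectors in $Z_i$ as the columns of $n\times q$ matrices $V_{ii}$ and $V_{ij}$, padding with zeros so that $q$ is common to all nodes. Then $V_{ii}=\sum_jw_{ij}V_{ij}$ has its columns in $E_i$. Vanishing on the range means that

$$R_{ij}+\beta^2V_{ij}V_{ij}^*=V_{jj}V_{jj}^*,\qquad (j,i)\in\mathcal E, \tag{7}$$

where $R_{ij}\succeq0$ represents the evaluations of $X_{ij}$. Some $V_{jj}$ is nonzero, since otherwise (7) would make the functional zero.

By (7), $\beta V_{ij}$ equals $V_{jj}$ times a contraction. Thus

$$\gamma V_{ii}=\sum_jw_{ij}V_{jj}\Delta_{ij}^\top,\qquad\|\Delta_{ij}\|\le\gamma/\beta<1.$$

Lemma A.2 gives an injective matrix $J$ and doubly stochastic matrices $D_{ij}$ with $D_{ij}J=J\Delta_{ij}$. The columns of the matrices $V_{ii}J^\top$ then satisfy (6) and are not all zero.

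Finally, evaluating (6) at a vector of largest norm shows that every hidden mode has $\gamma\le1$. Hence $\varrho_\lambda\le1$. ∎

## III. Problem Solution

**Observer design:** Fix $r>r^\star$. For each $\lambda$, choose $\gamma_\lambda>\varrho_\lambda$ with $|\lambda|\gamma_\lambda<r$, and a solution $X_{ij}^\lambda$ of (5). Since the data are real, we can arrange that $X^{\bar\lambda}_{ij}[\bar v]=X^\lambda_{ij}[v]$. For real $\lambda$, this is done by averaging a solution with its conjugate.

Define positive definite forms on $E$ by

$$Y_i^\lambda[v]\doteq\min\Big\{\sum_jX^\lambda_{ij}[v_j]:\ v_j\in E,\ \sum_jw_{ij}v_j=v\Big\}. \tag{8}$$

In matrix terms, $Y_i=(\sum_jw_{ij}^2X_{ij}^{-1})^{-1}$. Condition (5) says that $\sum_lX_{li}[v]\le\gamma_\lambda^2Y_i[v]$ for all $v\in E_i$.

Let $\Pi_i$ be the real projection onto $\mathcal U_i$ that Lemma A.1 associates with $A$ and the forms $Y_i^\lambda$. Choose $L_i$ so that $A-L_iC_i$ induces a nilpotent map on $\mathbb R^n/\mathcal U_i$. The proposed observer is

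$$\hat x_i(t+1)=A\hat x_i(t)+Bu(t)+L_i\nu_i(t)+A\Pi_i\delta_i(t). \tag{9}$$

It has order $n$, transmits only $\hat x_i$, and can be copied to any lift.

**Error dynamics:** The last term of (9) lies in $\mathcal U_i$. Hence, on any lift, $e_{i,a}(t)\in\mathcal U_i$ for $t\ge n$. From then on $e(t+1)=\Phi e(t)$, where

$$(\Phi e)_{i,a}\doteq A\Pi_i\,p_{i,a},\qquad p_{i,a}\doteq\sum_{j,b}w_{ij}[D_{ij}]_{a,b}\,e_{j,b}. \tag{10}$$

Let $\mathbf K^k_\lambda$ be the space of errors whose node components all lie in $\ker(A-\lambda I)^k$. It is $\Phi$-invariant. Take $e\in\mathbf K_\lambda^k$ and put $T\doteq(A-\lambda I)^{k-1}$. Then $T(\Phi e)_{i,a}=\lambda T\Pi_ip_{i,a}\in E_i$. Using (5), Lemma A.1, and then (8) with convexity, we obtain

$$\begin{aligned}\sum_lX_{li}[T(\Phi e)_{i,a}]&\le|\lambda|^2\gamma_\lambda^2\,Y_i[T\Pi_ip_{i,a}]\\ &\le|\lambda|^2\gamma_\lambda^2\,Y_i[Tp_{i,a}]\\ &\le|\lambda|^2\gamma_\lambda^2\sum_{j,b}[D_{ij}]_{a,b}X_{ij}[Te_{j,b}].\end{aligned}$$

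Summing over $(i,a)$ gives

$$\Psi_k(\Phi e)\le|\lambda|^2\gamma_\lambda^2\,\Psi_k(e),\qquad\Psi_k(e)\doteq\sum_{(j,i)\in\mathcal E}\sum_bX_{ij}[Te_{j,b}]. \tag{11}$$

Nodes without out-neighbors are absent from $\Psi_k$, but they do not affect $\Phi e$. On the other nodes, $\sqrt{\Psi_k}$ is equivalent to the quotient norm of $\mathbf K^k_\lambda/\mathbf K^{k-1}_\lambda$, with constants independent of the lift. So the powers of the map induced on this quotient are bounded by $c_0r_0^t$, where $c_0$ and $r_0<r$ do not depend on the lift.

These induced maps are the diagonal blocks, at most $n$ in number, of a block triangular form of $\Phi$. That form uses the same change of basis at every node, and $\|\Phi\|$ is bounded uniformly over lifts. Consequently $\|\Phi^t\|\le cr^t$, with one constant $c$ for all lifts.

**General LTI observers:** For an LTI observer (3), the states $z_i\doteq(e_i,\xi_i)$ obey

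$$z_i(t+1)=M_iz_i(t)+\sum_{j\in\mathcal N_i}M_{ij}z_j(t)$$

for suitable matrices $M_i,M_{ij}$. Given any family $\Delta=\{\Delta_{ij}\}$ of complex $m\times m$ matrices, set

$$M(\Delta)\doteq M_{\rm d}+M_{\rm o}(\Delta),$$

where $M_{\rm d}\doteq{\rm diag}\{I_m\otimes M_i\}$ and $M_{\rm o}(\Delta)$ has blocks $\Delta_{ij}\otimes M_{ij}$. For a family $P$ of permutations, $M(P)$ is the state matrix of the copy on that covering.

**Lemma 3.** Let $V_i$ be $n\times m$ matrices with columns in $E_i$, not all zero, such that

$$V_i=\sum_jw_{ij}V_j\Delta_{ij}^\top,\qquad i\in\mathcal V. \tag{12}$$

Then $\lambda\in\sigma(M(\Delta))$ for every LTI consensus-based observer.

*Proof.* Fix $(i,a)$. Let $v_i$ and $v_j$ be the $a$th columns of $V_i$ and $V_j\Delta_{ij}^\top$. At the states $z_i=(v_i,0)$ and $z_j=(v_j,0)$, all entries of $s_i$ vanish. Hence

$$M_i(v_i,0)+\sum_jM_{ij}(v_j,0)=\lambda(v_i,0).$$

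The columns of the $V_i$, with zero auxiliary states, therefore form an eigenvector. ∎

We can now state the main result.

**Theorem 4.** Consider system (1) under Assumption 1.

(i) For every $r>r^\star$, there are an observer (9) and a constant $c$ such that $\|e(t)\|\le cr^t\|e(0)\|$ for all $t$, on $\mathcal G$ and on every lift.

(ii) For every $0<r<r^\star$ and every LTI consensus-based observer, of any order, there is a covering $P$ with $\rho(M(P))>r$.

(iii) For every $0<r<r^\star$, there are $m$ and $c>0$ with the following property. For each $t$, some lift with $mN(t+1)$ nodes and some $e(0)\ne0$ give $\|e(t)\|\ge cr^t\|e(0)\|$ for every consensus-based observer on that lift started with $\xi(0)=0$. The observer may be nonlinear, time-varying and designed for that lift.

In particular, an LTI consensus-based observer with a common rate below one on all coverings exists if and only if

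$$\varrho_\lambda<1/|\lambda|\qquad\text{for every }\lambda\in\sigma(A)\text{ with }|\lambda|\ge1. \tag{13}$$

*Proof.* Part (i) follows from the bound on $\Phi^t$, since the first $n$ steps have uniformly bounded gain. For (ii) and (iii), choose $\lambda$ and $\gamma$ with $r/|\lambda|<\gamma<\varrho_\lambda\le1$. Proposition 2 gives a hidden mode $v$ of gain $\gamma$ on a lift $D$ with $mN$ nodes.

(ii) Suppose that $\rho(M(P))\le r$ for all coverings. We first show that

$$\rho\big(M_{\rm d}+\omega M_{\rm o}(P)\big)\le r\max\{1,|\omega|\}\qquad\text{for all coverings }P\text{ and all }\omega\in\mathbb C. \tag{14}$$

Tensoring every $P_{ij}$ with the cyclic shift of order $k$ gives another covering. Its state matrix is similar to the direct sum of the matrices $M_{\rm d}+\omega M_{\rm o}(P)$ with $\omega^k=1$. So (14) holds at roots of unity and, by continuity, on the unit circle.

Let $d$ be the size of $M(P)$. The polynomial ${\rm tr}\,(M_{\rm d}+\omega M_{\rm o}(P))^k$ has degree at most $k$ in $\omega$ and is bounded by $dr^k$ on the unit circle. By the maximum principle, it is bounded by $dr^k\max\{1,|\omega|\}^k$ everywhere. Since $\rho(H)=\limsup_k|{\rm tr}\,H^k|^{1/k}$ for every square matrix $H$, (14) follows.

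Taking $\omega=0$ gives $\rho(M_{\rm d})\le r<|\lambda|$. Hence

$$G(\Delta)\doteq(\lambda I-M_{\rm d})^{-1}M_{\rm o}(\Delta)$$

is well defined and linear in $\Delta$. Lemma 3, applied with $\Delta=D/\gamma$, shows that $\gamma\in\sigma(G(D))$.

By Birkhoff's theorem, $G(D)$ is a convex combination of the finitely many matrices $G(P)$ with $P$ a family of $m\times m$ permutations. The joint spectral radius of this finite set is therefore at least $\gamma$. The Berger–Wang theorem [15] states that it equals the supremum of $\rho(H)^{1/k}$ over all $k$ and all products $H$ of $k$ members. So there are families $P^1,\dots,P^k$ with

$$\rho\big(G(P^1)\cdots G(P^k)\big)^{1/k}>r/|\lambda|.$$

Build a covering $\tilde P$ with $k$ layers, in which layer $l$ listens to layer $l+1$ (mod $k$) through $P^l$. The matrix $G(\tilde P)$ is block cyclic, so its $k$th power is block diagonal and has the above product as a block. Thus $G(\tilde P)$ has an eigenvalue $\mu$ with $|\mu|>r/|\lambda|$. Equivalently, $\lambda\in\sigma(M_{\rm d}+\mu^{-1}M_{\rm o}(\tilde P))$. Now (14) gives

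$$|\lambda|\le r\max\{1,1/|\mu|\}<|\lambda|,$$

a contradiction.

(iii) Build a lift with layers $0,\dots,t$, in which layer $k$ listens to layer $k+1$ (mod $t+1$) through $D$. Take

$$e_{i,a,k}(0)={\rm Re}(\alpha\gamma^{-k}v_{i,a}),\qquad\alpha\in\{1,\mathrm i\}.$$

We claim that, at time $\tau\le t$, every node in a layer $k\le t-\tau$ has $\xi=0$ and error ${\rm Re}(\alpha\lambda^\tau\gamma^{-k}v_{i,a})$.

The claim holds at $\tau=0$. If it holds at $\tau$, all innovations in those layers vanish. By (6), so do the consensus signals in the layers $k\le t-\tau-1$. Those nodes have $s=0$, so their errors are multiplied by $A$ and their auxiliary states stay zero. This proves the claim.

For one of the two values of $\alpha$, layer $0$ alone gives $\|e(t)\|\ge|\lambda|^t\|v\|/\sqrt2$. Also $0<\|e(0)\|\le\gamma^{-t}\|v\|/\sqrt{1-\gamma^2}$. Since $\gamma|\lambda|>r$, part (iii) holds with $c=\sqrt{(1-\gamma^2)/2}$.

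Finally, (i) and (ii) show that a common rate below one exists exactly when $r^\star<1$. This is (13), because $\varrho_\lambda\le1$. ∎

Thus, if $r^\star>1$, every locally designed LTI observer (3) is unstable on some finite covering. A central design may restore stability, but on suitable lifts its transients must grow exponentially with the number of nodes.

**Remark 5.** The gains in (9) can be computed locally. For $\gamma>\varrho_\lambda$, rescaling a solution obtained for a smaller parameter gives $X_{ij}\succeq I$ and $Q_i(X)\succeq I$, where $Q_i$ now has parameter $\gamma$. Each $X_{ij}$ occurs only in the constraints of nodes $i$ and $j$.

Let both nodes keep a copy of it. In each round, every node projects its copies onto its own closed convex constraint set, and then the two copies of each form are averaged. These alternating projections converge to a feasible point [16]. Because of the margins, (5) holds after finitely many rounds. The procedure uses neither identifiers nor $N$. It does need two-way signalling along each edge during design, and we do not provide a local stopping test.

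**Evaluation of the index:** For an eigenvector $b\in E$, let $S(b)\doteq\{i:C_ib=0\}$.

**Corollary 6.** Under Assumption 1:

(a) $\varrho_\lambda\ge\rho(W_{S(b)})$ for every nonzero $b\in E$.

(b) If $E$ has a basis $\{b_h\}$ such that every $E_i$ is spanned by some of the $b_h$, then $\varrho_\lambda=\max_h\rho(W_{S(b_h)})$.

(c) If $\bigcap_iE_i=\{0\}$, then $\varrho_\lambda\le\max_i\rho(W_{\mathcal V\setminus\{i\}})$. This bound is below one when $\mathcal G$ is strongly connected.

*Proof.* (a) Let $p$ be a nonnegative Perron vector of $W_{S(b)}$, extended by zeros. Take $m=2$ and $v_{i,1}=-v_{i,2}=p_ib$. Set $D_{ij}=I$ for $i\in S(b)$, and let all entries of $D_{ij}$ be $1/2$ otherwise. Then (6) holds with $\gamma=\rho(W_{S(b)})$, and Proposition 2 applies if this number is positive.

For (b) and (c), take a hidden mode of gain $\gamma$. Suppose that a linear functional $\phi$ is nonzero on some $v_{k,a}$ and vanishes on $E_i$ for all $i\notin S$. Then $p_i\doteq\max_a|\phi(v_{i,a})|$ defines a nonzero vector supported on $S$, with $\gamma p_S\le W_Sp_S$ entrywise. Hence $\gamma\le\rho(W_S)$.

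In (b), take for $\phi$ a coordinate functional of the basis that is nonzero on the mode, and combine the resulting bound with (a). In (c), choose $v_{k,a}\ne0$, a node $i$ with $v_{k,a}\notin E_i$, and a functional that vanishes on $E_i$ but not at $v_{k,a}$. The last claim holds because proper principal submatrices of an irreducible stochastic matrix have spectral radius below one. ∎

**Bidirectional networks:** Suppose now that $(j,i)\in\mathcal E$ exactly when $(i,j)\in\mathcal E$. The weights need not be symmetric. If the nodes recognize opposite edges as one link, the relevant coverings are the *reciprocal* ones, for which $P_{ji}=P_{ij}^{-1}$.

Define $\varrho^{\rm b}_\lambda$ in the same way as $\varrho_\lambda$, but with positive definite forms on $E\times E$ and with (5) replaced by

$$\sum_{j\in\mathcal N_i}X_{ji}[v_j,v_i]\ \le\ \gamma^2\sum_{j\in\mathcal N_i}X_{ij}[v_i,v_j]\qquad\text{on }Z_i,\ \text{ for all }i\in\mathcal V. \tag{15}$$

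**Theorem 7.** Let $\mathcal G$ be bidirectional and satisfy Assumption 1. Then $r^{\rm b}\doteq\max_\lambda|\lambda|\varrho_\lambda^{\rm b}$ is the infimum of the $r>0$ for which some LTI consensus-based observer and some constant $c$ satisfy

$$\|M(P)^t\|\le cr^t\qquad\text{for all }t\text{ and all reciprocal coverings }P. \tag{16}$$

*Proof. Sufficiency.* Let $r>r^{\rm b}$, and choose solutions of (15) as was done for (5). Node $i$ will form estimates $\hat{\mathbf e}_i=(\hat e_{ii},\{\hat e_{ij}\}_j)$ of the local errors $\mathbf e_i=(e_i,\{e_j\}_j)$.

Let $\iota_i$ map $(v_i,\{v_j\}_j)$ to the list of pairs $\{(v_i,v_j)\}_j$. Define $\mathcal Z_i$ as in (4), with $\mathcal U_i$ and $\mathbb R^n$ in place of $E_i$ and $E$. Let $\Pi_i$ now be the projection onto $\iota_i\mathcal Z_i$ given by Lemma A.1, for the matrix $I\otimes A$ and the forms $\bigoplus_jX^\lambda_{ij}$. Put

$$h_i\doteq(0,\{-\delta_i\}_j),\qquad p_i\doteq\{(\xi_{ji}-\xi_{ii},0)\}_j,$$

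and use the observer

$$\begin{aligned}\iota_i\hat{\mathbf e}_i&=\iota_ih_i+\Pi_i(p_i-\iota_ih_i),\\ \hat x_i(t+1)&=A\hat x_i+Bu+L_i\nu_i+A\hat e_{ii},\\ \xi_{ik}(t+1)&=A\hat e_{ik},\qquad k\in\{i\}\cup\mathcal N_i.\end{aligned}$$

It has the form (3). Since $\hat e_{ii}\in\mathcal U_i$, we again have $e_i(t)\in\mathcal U_i$ for $t\ge n$. For such $t$, $\mathbf e_i-h_i\in\mathcal Z_i$. Writing $\varepsilon_i=\{\varepsilon_{ij}\}_j\doteq\iota_i\mathbf e_i-p_i$, we get

$$\iota_i(\mathbf e_i-\hat{\mathbf e}_i)=\Pi_i\varepsilon_i,\qquad\varepsilon_{ji}(t+1)=\big(A(e_j-\hat e_{ij}),\,A(e_i-\hat e_{ii})\big).$$

So $\varepsilon$ evolves autonomously: $\varepsilon_{ji}(t+1)$ is obtained from the $j$th pair of $\Pi_i\varepsilon_i(t)$ by swapping its entries and applying $A$.

If all components of $\varepsilon$ lie in $\ker(A-\lambda I)^k$ and $T=(A-\lambda I)^{k-1}$ acts componentwise, then $T\Pi_i\varepsilon_i\in\iota_iZ_i$. Inequality (15) and Lemma A.1 give

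$$\sum_jX_{ji}[T\varepsilon_{ji}(t+1)]\le|\lambda|^2\gamma_\lambda^2\sum_jX_{ij}[T\varepsilon_{ij}(t)].$$

This holds at every node of every reciprocal covering. Summing over the nodes and arguing as after (11), we find that $\varepsilon$ decays at rate $r$ with a uniform constant. The vectors $e(t)$ and $\xi(t+1)$ are uniformly bounded linear functions of $\varepsilon(t)$, so (16) follows.

*Necessity.* Assume (16) and let $0<\beta<\varrho_\lambda^{\rm b}$. Apply the separation argument of Proposition 2 to (15). It gives matrices $V_{ii}=\sum_jw_{ij}V_{ij}$, not all zero and with columns in $E_i$, such that for each link

$$\beta^2\Theta\Theta^*\preceq\Theta'\Theta'^*,\qquad\beta^2\Theta'\Theta'^*\preceq\Theta\Theta^*,\qquad\Theta\doteq\begin{bmatrix}V_{ii}\\V_{ij}\end{bmatrix},\quad\Theta'\doteq\begin{bmatrix}V_{ji}\\V_{jj}\end{bmatrix}.$$

The two inequalities come from $X_{ij}$ and $X_{ji}$. Since some $\Theta$ is nonzero, they force $\beta\le1$.

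The map $\Theta'^*h\mapsto\Theta^*h$ is a bijection between the ranges of $\Theta'^*$ and $\Theta^*$. Both it and its inverse have norm at most $1/\beta$. Extending it by an isometry between the orthogonal complements, we get $\Theta=\Theta'\Delta_{ij}^\top$ with $\|\Delta_{ij}^{\pm1}\|\le1/\beta$. Do this for $i<j$ and set $\Delta_{ji}\doteq\Delta_{ij}^{-1}$. Then the $V_{ii}$ satisfy (12), so $\lambda\in\sigma(M(\Delta))$.

Next, (16) extends to all unitary families $U$ with $U_{ji}=U_{ij}^{-1}$. Indeed, Lemma A.2 provides $J$ and permutations with $\|P_{ij}J-JU_{ij}\|\le\epsilon$ for $i<j$. The inverses satisfy the same estimate, so we may take $P$ reciprocal. With $\mathbf J\doteq{\rm diag}\{J\otimes I\}$, for fixed $t$ we have

$$\|M(P)^t\mathbf J-\mathbf JM(U)^t\|\to0,\qquad\mathbf J^*\mathbf J\to I\qquad\text{as }\epsilon\to0.$$

Hence $\|M(U)^t\|\le cr^t$.

Finally, for $i<j$ take the polar decomposition $\Delta_{ij}=U_{ij}H_{ij}$, and define

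$$\Delta_{ij}(\zeta)\doteq U_{ij}H_{ij}^\zeta,\qquad\Delta_{ji}(\zeta)\doteq\Delta_{ij}(\zeta)^{-1}.$$

These matrices are unitary on the imaginary axis and have norm at most $\beta^{-{\rm Re}\,\zeta}$ to its right. The entire function $\beta^{t\zeta}M(\Delta(\zeta))^t$ is therefore bounded on the right half-plane and has norm at most $cr^t$ on its boundary. The Phragmén–Lindelöf principle, evaluated at $\zeta=1$, gives $(\beta|\lambda|)^t\le cr^t$ for all $t$. So $r\ge\beta|\lambda|$, and hence $r\ge r^{\rm b}$. ∎

**Remark 8.** Reciprocity can remove the limitation. On a tree, any family with $\Delta_{ji}=\Delta_{ij}^{-1}$ can be written as $\Delta_{ij}^\top=G_jG_i^{-1}$. Then (12) forces $V_iG_i$ to be independent of $i$, so joint observability gives $r^{\rm b}=0$.

It does not always do so. Take a scalar plant and the complete graph on four nodes, with unit weights and only $C_4\ne0$. Equation (12) holds with

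$$V_1=V_2=V_3=1,\quad V_4=0,\quad\Delta_{12}=\Delta_{23}=\Delta_{31}=\tfrac{3-\sqrt5}2,\quad\Delta_{4j}=e^{2\pi\mathrm ij/3},$$

and reciprocal values on the opposite edges. The necessity argument gives $r^{\rm b}\ge\frac{3-\sqrt5}2|\lambda|$, while $r^\star=\frac23|\lambda|$.

**Remark 9.** We now compare our results with [1, Theorem 4]. Under Assumption 2 of [1], the eigenvectors of the Jordan basis satisfy the hypothesis of Corollary 6(b) at every unstable eigenvalue. The set $S(b_h)$ consists of the nodes that do not completely observe the $h$th miniblock. Since $W=I-\mathcal D^{-1}\mathcal L$, condition (13) becomes

$$|1-\mu|<1/|\lambda|\qquad\text{for all }\mu\in\sigma\big((\mathcal D^{-1}\mathcal L)_{S(b_h)}\big)\text{ and all }h.$$

This is the inequality of [1] for degree-normalized weights and $k=1$. In this form it is therefore necessary for every LTI observer (3) with a common rate below one on all coverings. Gains tuned to the spectrum of one particular graph, as in [1], may succeed on that graph when $r^\star>1$. By Theorem 4(ii), they then fail on one of its coverings.

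Without a common Jordan basis, (5) is the exact replacement. Corollary 6(c) also shows that a jointly detectable, strongly connected network satisfies (13) whenever

$$\rho(A)\max_i\rho(W_{\mathcal V\setminus\{i\}})<1,$$

regardless of the angles between the unobservable subspaces.

## IV. Numerical Example

Let $A=\lambda I_2$ with $\lambda>1$. Let $\mathcal G$ be the complete graph with unit weights on an odd number $N\ge3$ of nodes, and take

$$C_i=\begin{bmatrix}-\sin(i\pi/N)&\cos(i\pi/N)\end{bmatrix}.$$

Then $E_i$ is spanned by $b_i=(\cos(i\pi/N),\sin(i\pi/N))^\top$. These $N$ lines are distinct, so no Jordan basis satisfies Assumption 2 of [1]. Every eigenvector is missed by at most one sensor, so the grounded-matrix bound of Corollary 6(a) is zero. Nevertheless,

$$\varrho_\lambda=\kappa_N\doteq\frac1{N-1}\sum_{k=1}^{N-1}\Big|\cos\frac{k\pi}N\Big|=\frac1{N-1}\Big(\frac1{\sin(\pi/(2N))}-1\Big).$$

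For the upper bound, take the inner product of (6) with $b_i$ at a node where $\|v_{i,a}\|$ is largest. For the lower bound, use the double covering with values $\pm b_i$, in which each node listens to the copies whose vectors make an acute angle with its own. By reflection symmetry, their average is $\kappa_N$ times its own vector.

To apply [1] directly, one must switch off all sensors but two. Each grounded Laplacian then has eigenvalues $1$ and $N$, so the best gain requires $\lambda<(N+1)/(N-1)$. The resulting thresholds on $\lambda$ are:

| $N$ | 3 | 5 | 9 | $N\to\infty$ |
|---|---|---|---|---|
| Observer of [1], two sensors, on $\mathcal G$ | 2 | 1.5 | 1.25 | 1 |
| Observer (9), on all lifts | 2 | 1.789 | 1.681 | $\pi/2$ |

Above the threshold in the second row, every LTI consensus-based observer is unstable on some directed covering.

## V. Conclusions

We have determined the best rate that an LTI consensus-based observer with prescribed weights can guarantee on all coverings of a sensor network. It depends only on the weights, the eigenvalues of the plant, and the positions of the sensor kernels in the eigenspaces. A Luenberger observer with one oblique projection per node approaches it. On fractional coverings, nonlinear, time-varying or central designs in the same class cannot improve it with a size-independent constant. A similar LMI settles the size-independent LTI problem for bidirectional coverings.

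Two questions remain open. When $r^\star=1$, no common rate below one exists, but we have not excluded convergence on each covering separately. We also do not know whether the uniform constant in Theorem 7 can be dropped, as it was in Theorem 4(ii).

## Appendix

**Lemma A.1.** Let $F$ be a real square matrix and $\mathcal U$ a real $F$-invariant subspace. For each $\lambda\in\sigma(F)$, let $Y^\lambda$ be a positive definite form on $\ker(F-\lambda I)$, with $Y^{\bar\lambda}[\bar v]=Y^\lambda[v]$. Then there is a real projection $\Pi$ onto $\mathcal U$ that leaves every $K_\lambda^k\doteq\ker(F-\lambda I)^k$ invariant and satisfies

$$Y^\lambda[(F-\lambda I)^{k-1}\Pi v]\le Y^\lambda[(F-\lambda I)^{k-1}v],\qquad v\in K^k_\lambda,\ k\ge1.$$

*Proof.* Fix $\lambda$, and put $T_k\doteq(F-\lambda I)^{k-1}$ and $\mathcal U^k\doteq\mathcal U\cap K_\lambda^k$. Choose a subspace $\mathcal H^k\subseteq K_\lambda^k$ that $T_k$ maps bijectively onto the $Y^\lambda$-orthogonal complement of $T_k\mathcal U^k$ in $T_kK_\lambda^k$. We claim that

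$$K_\lambda^k=\mathcal U^k\oplus\mathcal H^1\oplus\dots\oplus\mathcal H^k.$$

Since $\ker T_k=K_\lambda^{k-1}$, we have $K^k_\lambda=\mathcal U^k+\mathcal H^k+K^{k-1}_\lambda$, so the summands span by induction. If $u+h_1+\dots+h_k=0$, applying $T_k$ gives $h_k=0$ and $u\in\mathcal U^{k-1}$. Independence therefore follows by induction too.

The space $\mathcal U$ is the sum of its intersections with the generalized eigenspaces. Let $\Pi'$ be the projection onto $\mathcal U$ along the sum of all the $\mathcal H^k$, over all $\lambda$. It preserves each $K^k_\lambda$. For $v\in K^k_\lambda$, the vector $T_k\Pi'v$ is the orthogonal projection of $T_kv$ onto $T_k\mathcal U^k$, which gives the inequality.

These properties are preserved by conjugation and by averaging two projections with the same range. So $\Pi={\rm Re}\,\Pi'$ works. ∎

Part (b) of the next lemma is an elementary approximation of the kind studied in [18]. Part (a) replaces approximation by an exact identity, which the converse results need because the observer gains are unrestricted.

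**Lemma A.2.** Given $q\ge1$ and $\theta,\epsilon\in(0,1)$, there are $m$ and $J\in\mathbb C^{m\times q}$ with $\|J^*J-I\|\le\epsilon$ such that:

(a) for every $\Delta\in\mathbb C^{q\times q}$ with $\|\Delta\|\le\theta$, some doubly stochastic $D$ satisfies $DJ=J\Delta$;

(b) for every unitary $U$, some permutation matrix $P$ satisfies $\|PJ-JU\|\le\epsilon$.

*Proof.* For any $\eta>0$, the unit sphere of $\mathbb C^q=\mathbb R^{2q}$ can be partitioned into cells $\Omega_1,\dots,\Omega_m$ of equal measure and diameter at most $\eta$ [17]. Let $\chi_a$ be their centroids, so that $\|\chi_a\|\le1$ and $\sum_a\chi_a=0$. Let $J$ have rows $\sqrt{q/m}\,\chi_a^\top$.

Write $\langle\cdot,\cdot\rangle$ for the real inner product, and define the real-linear map

$$\Sigma h\doteq\frac1m\sum_a\langle\chi_a,h\rangle\chi_a.$$

As $\eta\to0$, we have $J^*J\to I$ and $\Sigma\to I/(2q)$. Choose $\eta$ so small that

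$$\|J^*J-I\|\le\epsilon,\qquad\|\Sigma^{-1}\|\le4q,\qquad 8q\eta\le1-\theta,\qquad2\eta\sqrt q\le\epsilon.$$

Given a unitary $U$, let $[D^0]_{a,b}$ be $m$ times the normalized measure of $U^\top\Omega_a\cap\Omega_b$. This matrix is doubly stochastic, and $\|U^\top\chi_a-\chi_b\|\le2\eta$ whenever $[D^0]_{a,b}>0$. By Birkhoff's theorem, some permutation matrix is supported on its positive entries. Estimating the Frobenius norm of $PJ-JU$ proves (b).

For (a), every contraction is a convex combination of unitary matrices, so it suffices to take $\Delta=\theta U$. Put

$$\phi_a\doteq U^\top\chi_a-\sum_b[D^0]_{a,b}\chi_b.$$

Then $\|\phi_a\|\le2\eta$ and $\sum_a\phi_a=0$. Define

$$[D]_{a,b}\doteq\theta[D^0]_{a,b}+\frac1m\Big(1-\theta+\theta\langle\chi_b,\Sigma^{-1}\phi_a\rangle\Big).$$

The entries are nonnegative by the choice of $\eta$. Rows and columns sum to one, because the $\chi_b$ and the $\phi_a$ each sum to zero. Finally,

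$$\sum_b[D]_{a,b}\chi_b=\theta(U^\top\chi_a-\phi_a)+\theta\phi_a=\Delta^\top\chi_a,$$

which is $DJ=J\Delta$. ∎
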